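# Link prediction in sparse graphon networks with false discovery rate control: matching local predictors when the mask is far from bipartite

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study false discovery rate (FDR) control for the missing links of an undirected graphon network, under an arbitrary mask that is independent of the network. The graphon may change with the number of nodes $n$, so the mean degree can be anywhere between a constant and $n$. We construct one procedure that controls the FDR for every graphon, mask and $n$. Suppose that the observed pairs form a graph that is far from bipartite, and that the normalized degrees have a bounded moment of order above one. The procedure then asymptotically finds as many true links as any local predictor of smaller marginal FDR, even one that knows the graphon. For diverging degrees, under further regularity and connectivity conditions, it also matches rules that know every latent position. Among masks that reveal a fixed fraction of the pairs, the condition on the mask is necessary, up to changes of $o(n^2)$ entries. Finally, on triangle-free masks, requiring validity for all exchangeable networks can reduce the number of discoveries by an arbitrarily large factor. The constants are large: our results identify what is attainable and do not provide a practical algorithm.

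## 1 Introduction

Most networks in which one wishes to predict links are sparse. With $n$ nodes and mean degree $D$, there can be order $n^2$ candidate pairs but only order $nD$ links. When $D$ is bounded, a typical node has a bounded number of observed links, and its latent position cannot in general be estimated consistently. Prediction then rests on small configurations such as common neighbors. Their reliability depends on which nearby pairs are missing, so observed pairs need not be representative of missing ones.

Let $A\in\{0,1\}^{n\times n}$ be symmetric with zero diagonal, generated by
$$
\xi_1,\dots,\xi_n\stackrel{\rm i.i.d.}{\sim}\mathrm{Uniform}[0,1],\qquad A_{ij}\mid\xi\ \sim\ \mathrm{Bernoulli}\{f(\xi_i,\xi_j)\}\ \text{ independently for } i<j. \tag{1}
$$
The graphon $f:[0,1]^2\to[0,1]$ is symmetric, measurable and unknown, and it may depend on $n$. Random geometric graphs and networks with many small communities are included. Put $\rho=\iint f$ and $D=n\rho$. A symmetric mask $M$ has $M_{ij}=1$ when $A_{ij}$ is missing.

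**Assumption 1.1.** The mask $M$ is independent of $(\xi,A)$.

We condition on $M$ throughout. Let $O$ be the graph of observed pairs, and call two nodes *partners* if they are adjacent in $O$. The data are $O$ and the graph $G=A\circ O$ of observed links. For a fixed set $\mathcal D$ of missing pairs $(i,j)$ with $i<j$, we test $H_{ij}:A_{ij}=0$. For a rejection set $\mathcal R\subseteq\mathcal D$, write
$$
T(\mathcal R)=\sum_{(i,j)\in\mathcal R}A_{ij},\qquad \mathrm{FDP}=\frac{|\mathcal R|-T(\mathcal R)}{|\mathcal R|\vee1},\qquad \mathrm{FDR}=\mathbb E(\mathrm{FDP}).
$$
We ask for which masks the FDR can be controlled over all graphons at no asymptotic cost in power, however sparse the network.

### 1.1 Related literature

Our starting point is Du et al. (2025), whose method `clp` controls the FDR under a graphon model and an arbitrary independent mask. They prove no power guarantee, and Section 2.4 shows that `clp` is ineffective when $D=o(\sqrt n)$. The method of Marandon (2024) was proved by Blanchard et al. (2024) to control the FDR on any network. That guarantee averages over a mask with one sampling rate for links and one for non-links. Gui et al. (2023), Shao and Zhang (2023) and Lunde et al. (2026) study prediction sets for entries. Chatterjee (2020) characterizes the dense masks that allow stable completion of low-rank matrices. His loss averages over all $n^2$ entries and is blind to a sparse network.

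Our proofs borrow two ideas. The first is to express an edge as a linear combination of longer paths, a device from the theory of graph homomorphisms (Lovász and Szegedy, 2009; Borgs et al., 2010; Dvořák, 2010). We need a version that is uniform over sparsity levels and degree distributions. The second is to extrapolate from a small sampling intensity to a larger one (Good and Toulmin, 1956; Orlitsky et al., 2016). For motif counting under known random designs, see Frank (1978) and Klusowski and Wu (2018).

### 1.2 Our contributions

First, we give a procedure that is always valid and that, under a moment condition on the degrees, asymptotically matches every local rule whenever the mask is far from bipartite (Theorem 2.1). No smoothness, rank condition or model for the mask is needed. For regular graphon sequences with diverging degree and well-connected masks, it matches every rule (Theorem 2.2).

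Second, we show that bipartiteness is a real obstruction. This characterizes the dense masks that stably permit such power (Theorem 2.3(a) and Corollary 2.1).

Third, we separate model (1) from node exchangeability (Theorem 2.3(b)). For i.i.d. sequences, conformal prediction is known to be essentially universal (Nouretdinov et al., 2003). For a masked network, every method that relies on exchangeability alone can miss almost all of the discoveries available under (1).

## 2 Link prediction with FDR control in sparse networks

### 2.1 Local rules and a condition on the mask

Fix $q\in(0,1]$ and an integer $r\ge1$. For a test pair $(i,j)$, keep each edge of $G$ independently with probability $q$, and call the resulting graph $B$. Let $X$ be the set of nodes within $B$-distance $r$ of $\{i,j\}$. The *view* of the pair is $(i,j,X,B[X],G[X])$, node labels included. The view is *connected* if $G[X]$ is connected.

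A **$(q,r)$-local rule** rejects each pair with probability $\phi(\text{view})$. The function $\phi$ must vanish on disconnected views. It is otherwise arbitrary and may depend on $n$, $M$ and the true $f$.

For $q=1$ this covers positive thresholds on the common-neighbor, Jaccard and Adamic–Adar scores. It also covers any classifier of connected $r$-hop enclosing subgraphs (Zhang and Chen, 2018), including the Bayes classifier. For growing $D$, the choice $q\asymp1/D$ corresponds to neighbor sampling (Hamilton et al., 2017).

As in Sun and Cai (2007), competitors are judged by their marginal FDR. A rule $\mathcal R$ has *marginal level* $\alpha'$ if $\mathbb E\,T(\mathcal R)\ge(1-\alpha')\mathbb E|\mathcal R|$.

The next assumption is used only for power. It allows power-law degrees of any exponent above two.

**Assumption 2.1.** The graphons $f_n$ satisfy $\inf_nD_n>0$ and, for some $\epsilon\in(0,1]$,
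$$
\sup_n\int_0^1\Big\{\rho_n^{-1}\int_0^1f_n(t,s)\,ds\Big\}^{1+\epsilon}dt<\infty .
$$

Let $n^2\beta(O)$ be the least number of edges whose deletion makes $O$ bipartite. A sequence of masks is **far from bipartite** if $\liminf_n\beta(O_n)>0$. Examples are masks that reveal a fixed fraction above one half of the pairs, and masks that fully reveal a block on a fixed fraction of the nodes. Independent missingness with observation probabilities bounded below also qualifies, almost surely.

The procedure checks a related condition. Call $O$ *$k$-odd* if $\operatorname{tr}(O^\ell)\ge n^\ell/k$ for some odd $\ell\in[3,k]$. Masks that are far from bipartite are eventually $k$-odd for a fixed $k$ (Lemma A.6).

### 2.2 Step 1: sorting missing pairs into cells

Fix integers $k\ge3$ and $J\ge1$. Draw a view for each test pair, using a fresh sample $B$ each time. The view is *retained* if:

- **(R1)** it is connected and $|X|\le k$;
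- **(R2)** every node of $X$ has at least $n/k$ partners outside $X$;
- **(R3)** an independent coin with success probability $(1-q/k)^Z$ succeeds, where $Z$ counts the edges of $G$ that leave $X$ from nodes at $B$-distance exactly $r$.

List $X$ as $x=(i,j,x_3,\dots,x_m)$ with $x_3<\dots<x_m$. The *shape* of the view is the triple $(H_B,H_G,H_O)$ of graphs on $[m]$ induced by $B$, $G$ and $O$. For $S\subseteq[m]$, let $n\pi_S(x)$ be the number of nodes outside $X$ whose partners in $X$ are exactly $\{x_u:u\in S\}$. The *bin* of the view is $(\lfloor J\pi_S(x)\rfloor)_{S\subseteq[m]}$.

The *cell* of a retained view consists of its shape, its bin and an independent uniform tag in $[J]$. The number of cells is bounded in terms of $k$ and $J$. Let $R_c$ be the number of test pairs in cell $c$, and let $T_c$ be the unobserved number of links among them. For a set $\mathcal S$ of cells, $R_{\mathcal S}$ and $T_{\mathcal S}$ denote the corresponding sums.

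Put $\theta=(\log n)^{-2}$ and $d(t)=nq\int f(t,s)\,ds$. Let $\mathcal E_q$ be the observable event that all degrees in $G$ are at most $\theta^3n/(2q)$.

**Proposition 2.1 (Counting the hidden links in each cell).** For every $k\ge3$ there are $J_k$ and $C_k\ge1$, depending only on $k$, such that the following hold with $J=J_k$ for all $n\ge3$, $q\in[1/n,1]$, $r\le k$, $O$ and $\mathcal D$.

(i) If $O$ is $k$-odd, there are statistics $\widehat T_c$ of the observed data such that, for every graphon,
$$
\mathbb P\Big(\mathcal E_q\ \text{ and }\ \sum_c|\widehat T_c-T_c|>\frac n{kq}\Big)\le C_k\theta .
$$

(ii) For every graphon, $\ \mathbb E\sum_c\{|T_c-\mathbb ET_c|+|R_c-\mathbb ER_c|\}\le C_k(n/q)\{(1+\int d^2)/n\}^{1/2}$.

(iii) Let $\mathcal R$ be a $(q,r)$-local rule, and let $\mathcal R^{\rm ret}$ consist of its rejections with retained views. For every graphon there is a deterministic set $\mathcal S$ of cells for which both $|\mathbb ET_{\mathcal S}-\mathbb ET(\mathcal R^{\rm ret})|$ and $|\mathbb ER_{\mathcal S}-\mathbb E|\mathcal R^{\rm ret}||$ are at most $(n/q)(1/k+C_k/n)$.

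Part (i) is the main difficulty. A view together with its missing link may form a graph, such as a triangle, that is not fully observed anywhere in the data. We replace its edges by long paths, which do fit into $O$. We then extrapolate to recover the probability that the view has no further neighbors.

### 2.3 Step 2: selecting cells with FDR control

**Algorithm 1.** *Input:* $O$, $G$, $\mathcal D$ and $\alpha\in(0,1)$.

1. Let $k=k_n$ be the largest integer $k\ge3$ with $k^2C_k(1+\log_2n)\theta\le\alpha$. If there is none, or if $O$ is not $k$-odd, output $\emptyset$.
2. For each $q\in\{1,1/2,1/4,\dots\}\cap[1/n,1]$ such that $\mathcal E_q$ holds, and each $r\le k$, form the cells and compute the $\widehat T_c$.
3. Call $(q,r,\mathcal S)$ *feasible* if
$$
\underline T_{\mathcal S}:=\sum_{c\in\mathcal S}\widehat T_c-\frac n{kq}\ \ge\ \Big(1-\alpha+\frac\alpha k\Big)R_{\mathcal S}.
$$
4. Choose a feasible triple with the largest $\underline T_{\mathcal S}$, and output the set $\widehat{\mathcal R}$ of pairs in its cells. If no triple is feasible, output $\emptyset$.

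Note that $k_n\to\infty$ and that the algorithm does not use $D$.

**Theorem 2.1 (FDR control with the power of the best local rule).** Assume model (1) and Assumption 1.1.

(a) For every $n\ge3$, graphon, mask and test set, Algorithm 1 has $\mathrm{FDR}\le\alpha$. Moreover, $\mathbb P(\mathrm{FDP}>\alpha)\to0$ uniformly over graphons, masks and test sets.

(b) Suppose that the masks are far from bipartite and that Assumption 2.1 holds. Let $\mathcal R_n$ be $(q_n,r)$-local rules with $r$ fixed, $q_nD_n=O(1)$ and a fixed marginal level $\alpha'<\alpha$. Then
$$
T(\widehat{\mathcal R})\ \ge\ \mathbb E\,T(\mathcal R_n)-o_P(nD_n). \tag{2}
$$

The network has about $nD_n/2$ links, so the loss in (2) is a vanishing fraction of them. If $D_n$ is bounded, one may take $q_n=1$.

When the degree diverges, the restriction to local competitors can often be removed. Let $\sigma_{n,1},\sigma_{n,2},\dots$ be the eigenvalues of the integral operator with kernel $f_n$.

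**Theorem 2.2 (Power against unrestricted rules).** Assume model (1) and Assumption 1.1. Suppose that $D_n\to\infty$, that $\sup_t\int f_n(t,s)\,ds=O(\rho_n)$, and that
$$
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\rho_n^{-1}\sum_l\sigma_{n,l}^2\,\mathbb 1\{|\sigma_{n,l}|\le\delta\rho_n\}=0. \tag{3}
$$
Suppose that the masks are far from bipartite and that, for some $l_0$ and every $l\ge l_0$,
$$
\liminf_n\min_{(i,j)\in\mathcal D}n^{1-l}(O^l)_{ij}>0. \tag{4}
$$
Then (2) holds for all rules of a fixed marginal level $\alpha'<\alpha$ that use $f_n$, $\xi$, $O$, $G$ and independent randomization.

Condition (4) holds, for instance, when a fixed fraction of the nodes have fully observed rows. Condition (3) holds for a fixed nonzero graphon and for block-diagonal unions of any number of equal copies of it.

It also holds for geometric graphons $g\{(x-y)/h_n\}$ on a $p$-dimensional torus, with $g$ even, compactly supported and not almost everywhere zero, and $h_n\to0$. There the eigenvalues are $h_n^p\hat g(h_nz)$, $z\in\mathbb Z^p$, and (3) follows from Parseval's identity and convergence of Riemann sums on large balls. The degree may diverge arbitrarily slowly.

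### 2.4 Impossibility results and comparisons

For even $L$, divide $[0,1]$ into $L$ equal groups. Let $f^{[L]}$ equal one within groups and zero between them, so that $D=n/L$. A law of $A$ is *exchangeable* if it is invariant under relabeling of the nodes.

**Theorem 2.3 (Two obstructions).** Let $O$ be triangle-free with at least $pn^2$ edges, where $pn\ge1$. Let $\mathcal D$ be the set of pairs with a common partner. Under $f^{[L]}$, some $(\min\{1,1/D\},1)$-local rule makes no false discoveries and has
$$
\mathbb E\,T\ \ge\ \tfrac12p^2\,nD\min(1,D). \tag{5}
$$

(a) If $O$ is bipartite, every procedure with $\mathrm{FDR}\le\alpha$ for all graphons satisfies $\mathbb P(\mathcal R\ne\emptyset)\le2\alpha$ under $f^{[L]}$.

(b) If $D\le1/2$, every procedure with $\mathrm{FDR}\le\alpha$ for all exchangeable laws satisfies, under $f^{[L]}$,
$$
\mathbb P\big(|\mathcal R|\ge nD^{5/2}\big)\le2\alpha+4\sqrt D+1/n .
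$$

**Corollary 2.1 (Characterization of the masks).** Let $\alpha<1/2$, and let the masks reveal a fraction of the pairs that is bounded away from zero. The following are equivalent.

1. The masks are far from bipartite.
2. After any change of $o(n^2)$ mask entries, and for any test sets, some procedure has $\mathrm{FDR}\le\alpha$ for all graphons and satisfies (2) for all the graphon sequences and local rules of Theorem 2.1(b).

To interpret Theorem 2.3(b), arrange the nodes in five equal classes around a cycle and observe the pairs in adjacent classes. This mask is triangle-free and far from bipartite. For a small fixed $D$, Algorithm 1 finds at least $p^2nD^2/2-o_P(n)$ true links. Any procedure valid for all exchangeable laws finds only an $O(\sqrt D)$ fraction of that number, with probability at least $1-2\alpha-4\sqrt D-1/n$.

Finally, consider `clp` with evenly split calibration sets. A local test of $b$ hypotheses has p-values of at least $1/(2+n/b)$. If its Benjamini–Hochberg step at level $\alpha_{\rm BH}$ rejects $l\ge1$ of them, their e-values are
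$$
\frac b{l\alpha_{\rm BH}}\le\min\Big(\frac b{\alpha_{\rm BH}},\,2+\frac nb\Big)\le2+\sqrt{n/\alpha_{\rm BH}} .
$$
Averaging preserves this bound. When $|\mathcal D|\asymp n^2$ and the levels are fixed, the e-BH step therefore rejects either nothing or at least order $n^{3/2}$ pairs. For $D=o(\sqrt n)$, almost all of a nonempty output is false. Inflating the e-values by a constant does not change this.

## 3 Concluding remarks

Under model (1), sparsity and an irregular mask need not make FDR control asymptotically costly. Among dense masks, and up to $o(n^2)$ entries, the only obstruction to matching local rules is bipartiteness.

Several limitations remain. The constants $C_k$ are so large that Algorithm 1 should be expected to reject nothing at realistic sizes, and we prove no rate in (2). At bounded degree we compare only with local rules. We also do not treat directed networks, entry-specific thresholds for weighted links, or masks that reveal a vanishing fraction of the pairs.

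---

# Supplementary Material

Section A shows how to estimate damped subgraph counts that involve missing pairs. Section B proves Proposition 2.1 and Theorem 2.1. Sections C and D prove the remaining results.

## A Estimating damped subgraph counts

Fix $n\ge3$ and $q\in[1/n,1]$, and put $N=nq$. Constants in this section never depend on $n$, $q$, $f$ or the mask. For a simple graph $H$ on $[m]$ and $t\in[0,1]^m$, write
$$
f_H(t)=\prod_{uv\in H}f(t_u,t_v),\qquad \Sigma(t)=\sum_{u=1}^md(t_u).
$$

**Lemma A.1.** If $H$ is connected, $u\in[m]$ and $c>0$, then
$$
N^{m-1}\int f_H\,(1+\Sigma)^2e^{-c\Sigma}\prod_{v\ne u}dt_v\le C(m,c)\,e^{-cd(t_u)/2}.
$$

*Proof.* We have $(1+\Sigma)^2e^{-c\Sigma}\le Ce^{-cd(t_u)/2}\prod_v\{1+d(t_v)\}^{-m}$. Bound $f_H$ by the product over a spanning tree rooted at $u$, and integrate from the leaves. Each integration, with one factor $N$, yields at most the value of $d$ at the parent. Every vertex has fewer than $m$ children. ∎

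A *pattern of order $K$* is a pair $(H,Q)$. Here $H$ is a connected graph on $[m]$ with $2\le m\le K$, and $Q\in[0,q]^{m\times n}$ has at most $K$ distinct columns and all row sums at least $N/K$. Define
$$
a_y(t)=\int_0^1\Big[1-\prod_u\{1-Q_{uy}f(t_u,s)\}\Big]ds,\qquad \Lambda_Q=\sum_{y=1}^na_y,\qquad \Theta_f(H,Q)=N^{m-1}\int f_He^{-\Lambda_Q}dt .
$$
Since $Q_{uy}d(t_u)/N\le a_y\le\Sigma/n$ for each $u$,
$$
\Sigma/K^2\le\Lambda_Q\le\Sigma,\qquad\text{and hence}\qquad \Theta_f(H,Q)\le C(K). \tag{A.1}
$$

Let $\mathcal X$ be a deterministic set of $m$-tuples of distinct nodes. For each $x\in\mathcal X$, let $(H,Q^x)$ be a pattern of order $K$ with $Q^x_{uy}=0$ unless $y$ is a partner of $x_u$ outside $x$. A *damped count of order $K$* is
$$
U=\frac{N^{m-1}}{n^m}\sum_{x\in\mathcal X}I_x,\qquad I_x=I_x(H)=\prod_{uv\in H}A_{x_ux_v}\prod_{u,y}(1-Q^x_{uy}A_{x_uy}).
$$
The pairs $x_ux_v$ may be missing. Put $\mu_f(U)=n^{-m}\sum_x\Theta_f(H,Q^x)$.

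### A.1 Concentration

**Lemma A.2.** With $C=C(K)$,
$$
|N^{m-1}\mathbb EI_x-\Theta_f(H,Q^x)|\le\frac Cn,\qquad \mathbb E\{U-\mu_f(U)\}^2\le\frac Cn\Big\{1+\min\Big(\sup d,\int d^2\Big)\Big\}.
$$

*Proof.* Given the latent variables of $x$, the outside nodes contribute independently, so $\mathbb EI_x=\int f_H\prod_y(1-a_y)$. The inequality $(1-a)e^a\ge1-a^2$ on $[0,1]$ gives
$$
0\le e^{-\Lambda}-\prod_y(1-a_y)\le e^{-\Lambda}\sum_ya_y^2\le e^{-\Lambda}\Sigma^2/n .
$$
The first claim follows from (A.1) and Lemma A.1.

For the second, consider tuples $x$ and $x'$, with primes marking the quantities of $x'$. Given their latent variables, a node $y\notin x\cup x'$ contributes to $\mathbb EI_xI_{x'}$ a factor $1-\gamma_y$ with $\gamma_y\ge\max(a_y,a_y')$. Drop the damping factors with $y\in x\cup x'$. The remaining ones have conditional mean at most $e^{-\Gamma}$, where
$$
\Gamma=\sum_{y\notin x\cup x'}\gamma_y\ \ge\ (\Lambda+\Lambda')/2-2m .
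$$

If the tuples overlap, their union is a connected graph on $p\le2m-1$ nodes, so $\mathbb EI_xI_{x'}\le CN^{1-p}$ by Lemma A.1. There are at most $Cn^p$ such pairs of tuples. They contribute at most $Cq^{2m-1-p}/n\le C/n$ to $\mathbb EU^2$.

If the tuples are disjoint, then $0\le a_y+a_y'-\gamma_y\le q^2\sum_{u,v}\int f(t_u,s)f(t'_v,s)\,ds$. Therefore
$$
e^{-\Gamma}-e^{-\Lambda-\Lambda'}\le e^{-\Gamma}(\Lambda+\Lambda'-\Gamma)\le Ce^{-c(\Sigma+\Sigma')}\Big\{\frac{\Sigma+\Sigma'}n+\frac{N^2}n\sum_{u,v}\int f(t_u,s)f(t_v',s)\,ds\Big\}.
$$
Multiply by $N^{2m-2}f_H(t)f_H(t')$ and apply Lemma A.1 with roots $u$ and $v$. This gives
$$
N^{2m-2}\mathbb EI_xI_{x'}\le\Theta_f(H,Q^x)\Theta_f(H,Q^{x'})+\frac Cn\Big(1+\int\tilde d^{\,2}\Big),\qquad \tilde d(s)=N\int e^{-cd(t)/2}f(t,s)\,dt .
$$
Now $\tilde d\le d$ and $\int\tilde d=\int de^{-cd/2}\le C$, so $\int\tilde d^{\,2}\le C\min(\sup d,\int d^2)$. Summing over $x,x'$ bounds $\mathbb EU^2-\mu_f(U)^2$. The first claim then completes the proof. ∎

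Validity must also hold when rare nodes have huge degrees. Put $f^\circ(t,s)=f(t,s)\mathbb 1\{d(t)\vee d(s)\le\theta^2n\}$. Let $\mathcal L$ be the set of nodes with fewer than $\theta n$ partners. Let $\mathcal H$ be the event that every node with $d(\xi_i)>\theta^2n$ lies in $\mathcal L$.

**Lemma A.3.** We have $\mathbb P(\mathcal E_q\setminus\mathcal H)\le ne^{-\theta^3n/8}$. Every damped count of order $K$ satisfies $\mathbb E_f[\,|U-\mu_{f^\circ}(U)|;\mathcal H\,]\le C(K)\theta$.

*Proof.* Given $\xi_i$ with $d(\xi_i)>\theta^2n$, a node $i\notin\mathcal L$ has a binomial degree in $G$ with mean at least $\theta^3n/q$. Chernoff's inequality and a union bound give the first claim.

For the second, we may assume $\theta\le1/K$, because $\mathbb EU$ and $\mu_{f^\circ}(U)$ are bounded. Then no tuple of $\mathcal X$ meets $\mathcal L$. Let $\omega(x)$ be the number of observed pairs between $x$ and $\mathcal L$, so that $\sum_x\omega(x)\le m\theta n^{m+1}$.

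Form $\bar U$ by deleting the tuples with $\omega(x)>n/(2K)$ and setting the columns $y\in\mathcal L$ of each remaining $Q^x$ to zero. This is a damped count of order $2K$. At most $C\theta n^m$ tuples were deleted. For each remaining one,
$$
N^{m-1}\mathbb E|\bar I_x-I_x|\le N^{m-1}\int f_He^{-\Sigma/(4K^2)}\,\frac{\Sigma\,\omega(x)}n\le\frac{C\omega(x)}n .
$$
Hence $\mathbb E|U-\bar U|\le C\theta$ under every graphon.

Deleting all links at nodes with $d(\xi_i)>\theta^2n$ produces a network with graphon $f^\circ$. On $\mathcal H$ this does not change $\bar U$. The expectation in the lemma is thus at most
$$
\mathbb E_f|U-\bar U|+\mathbb E_{f^\circ}|\bar U-U|+\mathbb E_{f^\circ}|U-\mu_{f^\circ}(U)| .
$$
By Lemma A.2, the last term is at most $C(1/n+\theta^2)^{1/2}\le C\theta$. ∎

### A.2 Replacing edges by long paths

Let $\nu$ be $N$ times Lebesgue measure on $[0,1]$. For a bounded symmetric kernel $g$, let $\|g\|_{\rm op}$ be its operator norm on $L^2(\nu)$, and put
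$$
\|g\|_*=\max\Big\{\sup|g|,\ \sup_t\int|g(t,s)|\,d\nu(s)\Big\}.
$$
Schur's test gives $\|g\|_{\rm op}\le\|g\|_*$.

**Lemma A.4 (Counting lemma).** Let $H$ be connected. Attach a bounded symmetric kernel $g_e$ to each edge and a function $h_w:[0,1]\to[0,1]$ to each vertex. For any edge $e_0$,
$$
\Big|\frac1N\int\prod_{e=ww'}g_e(t_w,t_{w'})\prod_wh_w(t_w)\,d\nu^m\Big|\le\|g_{e_0}\|_{\rm op}\prod_{e\ne e_0}\|g_e\|_* .
$$

*Proof.* Write $e_0=uv$, and normalize so that $\|g_e\|_*\le1$ for $e\ne e_0$. For a component $Z$ of $H-\{u,v\}$, integrate over $t_Z$ all factors that involve $Z$. If $Z$ is adjacent to only one of $u$ and $v$, the result is a function of that variable. It is bounded by one, by integration along a spanning tree.

Otherwise, let $F_Z$ be the product of the factors inside $Z$. Let $F_u$ and $F_v$ be the products over the edges from $Z$ to $u$ and to $v$. The result is the inner product in $L^2(\nu^Z)$ of $F_u|F_Z|^{1/2}$ and $F_v|F_Z|^{1/2}\operatorname{sgn}F_Z$. Both vectors have norm at most one, because $Z\cup\{u\}$ and $Z\cup\{v\}$ are connected.

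Taking tensor products over $Z$, the full integral becomes $\iint g_{e_0}(t_u,t_v)\langle a(t_u),b(t_v)\rangle\,d\nu^2$, where $a$ and $b$ take values in the unit ball of a Hilbert space. Its absolute value is at most $\|g_{e_0}\|_{\rm op}\|a\|_{L^2(\nu)}\|b\|_{L^2(\nu)}\le N\|g_{e_0}\|_{\rm op}$. ∎

A *$k$-subdivision* $H'$ of $H$ replaces every edge by a path of odd length greater than $k$. Its vertex set is $[m']\supseteq[m]$. For positive integers $b=(b_v)_{v\le m'}$, put
$$
\Lambda^*=\Lambda_Q(t_1,\dots,t_m)+\sum_{v\le m'}b_vd(t_v),\qquad \Psi_f(H',b,Q;\tau)=N^{m'-1}\int f_{H'}e^{-\tau\Lambda^*}dt .
$$

**Lemma A.5.** Given $H$, $K$, $k$ and $\eta>0$, there is a finite list of coefficients $c$, $k$-subdivisions $H'$ and vectors $b$ such that
$$
\Big|\Theta_f(H,Q)-\sum c\,\Psi_f(H',b,Q;1)\Big|\le\eta
$$
for all $n$, $q$, $f$ and all patterns $(H,Q)$ of order $K$.

*Proof.* Insert the factor $1-(1-e^{-m\Sigma})^\kappa$ in the integral defining $\Theta_f$. By (A.1) and Lemma A.1, the change is at most $C\sup_{z\ge0}e^{-z/(2K^2)}(1-e^{-mz})^\kappa$. This is below $\eta/2$ for a large integer $\kappa$. After expanding, it suffices to approximate, to any given accuracy, each of
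$$
\frac1N\int f_He^{-\Lambda_Q-jm\Sigma}\,d\nu^m,\qquad j=1,\dots,\kappa .
$$

Put $g(t,s)=e^{-d(t)}f(t,s)e^{-d(s)}$, so that $\|g\|_*\le1$. The integrand equals
$$
\prod_{uv\in H}g(t_u,t_v)\ \prod_ue^{-(jm-\deg_Hu)d(t_u)}\ e^{-\Lambda_Q}.
$$
For independent unit-rate Poisson processes $\Pi_1,\dots,\Pi_n$ on $[0,1]$,
$$
e^{-\Lambda_Q(t)}=\mathbb E\prod_u\prod_y\prod_{s\in\Pi_y}\{1-Q_{uy}f(t_u,s)\}.
$$
The factors other than the $g$'s are therefore a mixture of products of $[0,1]$-valued vertex functions. So Lemma A.4 applies whenever we change the edge kernels.

For an integer $\kappa'$, let $\psi(z)=z\{1-(1-z^{2k})^{\kappa'}\}$. This polynomial contains only odd powers greater than $k$, and $\sup_{|z|\le1}|z-\psi(z)|\to0$ as $\kappa'\to\infty$. Let $\psi(g)$ be the kernel obtained by applying $\psi$ to the operator of $g$. By the spectral theorem, $\|g-\psi(g)\|_{\rm op}\le\sup_{|z|\le1}|z-\psi(z)|$. Every operator power of $g$ has $\|\cdot\|_*\le1$, so $\|\psi(g)\|_*$ is at most the sum of the absolute coefficients of $\psi$.

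Replace $g$ by such a kernel on one edge at a time. At each step, choose $\kappa'$ large relative to the coefficient sums of the earlier steps. By Lemma A.4 the total error can be made arbitrarily small, with choices that do not depend on $n$, $q$, $f$ or $Q$.

Finally, expand the polynomials. The $l$th power of $g$ is an integral over a path of length $l$. Each term is thus of the form $\Psi_f(H',b,Q;1)$, with $b_v=jm$ at the old vertices and $b_v=2$ at the new ones. ∎

### A.3 Realizing the paths in the mask

Let $\operatorname{dens}(F,O)$ be the probability that a uniformly random map $V(F)\to[n]$ sends every edge of $F$ to an edge of $O$.

**Lemma A.6.** (a) Masks that are far from bipartite are $k$-odd for some fixed $k$ and all large $n$.

(b) If $O$ is $k$-odd and $F$ has a homomorphism to every odd cycle of length at most $k$, then $\operatorname{dens}(F,O)\ge k^{-2^{|V(F)|}}$.

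*Proof.* (a) We use the following theorem of Goldreich et al. (1998). For every $\beta>0$ there is an $s$ such that, if $n$ is large and $\beta(O)\ge\beta$, a uniformly random set of $s$ nodes induces a non-bipartite graph with probability at least $1/2$. A given $\ell$-cycle lies in this set with probability at most $(s/n)^\ell$. So for some odd $\ell\le s$, the graph $O$ has at least $(n/s)^\ell/(2s)$ cycles of length $\ell$.

(b) By Cauchy–Schwarz, duplicating a vertex of a graph of density $\gamma$ leaves a density of at least $\gamma^2$. Start from an odd cycle of density at least $1/k$. At most $|V(F)|$ duplications produce a graph containing $F$. ∎

**Proposition A.1.** Given $K$, $k$ and $\eta>0$, there is a constant $C$ with the following property. For every $k$-odd mask and every damped count $U$ of order $K$, some statistic $\widehat U$ of $(O,G)$ satisfies
$$
\mathbb P_f\big(\mathcal E_q\ \text{ and }\ |\widehat U-U|>3\eta\big)\le C\theta\qquad\text{for every graphon } f .
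$$

*Proof.* We may assume that $n$ exceeds a constant depending on $(K,k,\eta)$. For smaller $n$, take $\widehat U=0$ and enlarge $C$. Fix a pattern $(H,Q)$ and one term $(H',b)$ of Lemma A.5.

*Anchors.* Form $F$ from $H'$ by adding one vertex joined to $1,\dots,m$, and a pendant vertex at each vertex of $H'$. For odd $\ell\in[3,k]$, the $\ell$-cycle has closed walks of every odd length greater than $k$. So $F$ maps to this cycle, with $1,\dots,m$ all sent to one vertex. By Lemma A.6, $\operatorname{dens}(F,O)\ge\gamma$ for a constant $\gamma\in(0,1]$.

Call a tuple $x'$ of $m'$ distinct nodes an *anchor* if:

- it sends every edge of $H'$ to an observed pair;
- the nodes $x_1',\dots,x_m'$ have at least $\gamma n/2$ common partners;
- each $x_v'$ has at least $\gamma n/2$ partners.

Any other tuple of distinct nodes extends to a homomorphism of $F$ with probability at most $\gamma/2$. Hence, for large $n$, there are at least $\gamma n^{m'}/4$ anchors.

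*Small intensities.* Put $\tau_0=\gamma/\{4(1+\sum_vb_v)\}$, and let $\tau\in[\tau_0/2,\tau_0]$. At each anchor, build an $m'\times n$ matrix $Q'$ as follows.

- For each distinct column of $Q$, of multiplicity $n_0$, place $\lceil\tau n_0\rceil$ copies, padded with zeros, at common partners of $x_1',\dots,x'_m$.
- For each $v$, place $\lceil\tau b_vn\rceil$ copies of $q$ times the $v$th unit vector at partners of $x_v'$.
- Set all other columns to zero.

At most $\gamma n/4+K+m'$ positions are needed, so they can be chosen distinct and outside $x'$. The pattern $(H',Q')$ has bounded order, and
$$
0\le\Lambda_{Q'}-\tau\Lambda^*\le(K+m')\Sigma/n .
$$
By Lemma A.1, $|\Theta_f(H',Q')-\Psi_f(H',b,Q;\tau)|\le C/n$ for every graphon.

The damped count over the anchors involves only observed pairs. Multiply it by $n^{m'}$ divided by the number of anchors, and call the result $\widehat\Psi(\tau)$. Lemma A.3 gives
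$$
\mathbb E_f\big[\,|\widehat\Psi(\tau)-\Psi_{f^\circ}(H',b,Q;\tau)|;\mathcal H\,\big]\le C\theta. \tag{A.2}
$$

*Extrapolation.* The functions $e^{-sz}$ with $s\in[\tau_0/4,3\tau_0/4]$ span a dense subspace of $C_0[0,\infty)$. Indeed, a finite signed measure that annihilates them has an analytic Laplace transform vanishing on an interval, and is therefore zero. Approximate $e^{-(1-\tau_0/4)z}$ in this way. For any $\eta'>0$ we obtain finitely many $c_l$ and $\tau_l\in[\tau_0/2,\tau_0]$ with
$$
\Big|e^{-z}-\sum_lc_le^{-\tau_lz}\Big|\le\eta'e^{-\tau_0z/4}\qquad(z\ge0).
$$
Since $\Lambda^*\ge\Sigma$, Lemma A.1 shows that for every graphon
$$
\Big|\Psi_f(H',b,Q;1)-\sum_lc_l\Psi_f(H',b,Q;\tau_l)\Big|\le C(m',\tau_0)\,\eta' .
$$
Choose $\eta'$ so that these errors, weighted by the absolute coefficients of Lemma A.5, total at most $\eta$.

*Conclusion.* Set $\widehat\Theta(H,Q)=\sum c\sum_lc_l\widehat\Psi(\tau_l)$, where the outer sum runs over the list of Lemma A.5. Set $\widehat U=n^{-m}\sum_{x\in\mathcal X}\widehat\Theta(H,Q^x)$. Apply the two deterministic approximations to $f^\circ$. With (A.2) and Lemma A.3, they give
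$$
\mathbb E_f\big[(|\widehat U-U|-2\eta)_+;\mathcal H\big]\le C\theta .
$$
Markov's inequality and the bound $ne^{-\theta^3n/8}\le C\theta$ complete the proof. ∎

## B Proofs of Proposition 2.1 and Theorem 2.1

### B.1 Proof of Proposition 2.1

Fix a shape and a bin. Let $\mathcal X$ be the deterministic set of tuples $x$ of distinct nodes that have $(x_1,x_2)\in\mathcal D$ and $x_3<\dots<x_m$, induce $H_O$ in the mask, satisfy (R2) and lie in this bin.

Put $q_u=q$ if the $H_B$-distance from $u$ to $\{1,2\}$ is less than $r$, and $q_u=q/k$ if it equals $r$. Let $Q^x_{uy}=q_uO_{x_uy}\mathbb 1\{y\notin x\}$. By (R1) and (R2), the pair $(H,Q^x)$ is a pattern of order $4^k$ for every graph $H\supseteq H_G$.

Write $|H|$ for the number of edges. The graph $H_B$ has at most two components, so
$$
w=q^{|H_B|-m+2}(1-q)^{|H_G|-|H_B|}\le1 .
$$
The pair $(x_1,x_2)$ has a retained view on $x$ with this shape exactly when three things happen: $G$ and $B$ induce $H_G$ and $H_B$; no sampled edge leaves $x$ from a node at distance less than $r$; and the coin (R3) succeeds. Expanding the factors $1-A_e$ for $e\in H_O\setminus H_G$, the conditional probability of this event given $A$ is
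$$
w\,q^{m-2}\sum_{H_G\subseteq H\subseteq H_O}(-1)^{|H|-|H_G|}I_x(H). \tag{B.1}
$$
Multiplying by $A_{x_1x_2}$ adds the edge $12$ to each $H$.

Thus $(q/n)\mathbb E(R_c\mid A)$ and $(q/n)\mathbb E(T_c\mid A)$ are sums of at most $2^{k^2}$ damped counts, with known coefficients in $[-1,1]$. Given $A$, the count $T_c$ is a sum of independent indicators, so
$$
(q/n)^2\,\mathbb E\{T_c-\mathbb E(T_c\mid A)\}^2\le(q/n)^2\,\mathbb ET_c\le C/n. \tag{B.2}
$$
The same holds for $R_c$.

*Part (iii).* For $x,x'\in\mathcal X$ we have $|\Lambda_{Q^x}-\Lambda_{Q^{x'}}|\le2^k\Sigma/J$. By (B.1) and Lemmas A.1 and A.2, the probability of a retained view on $x$ with this shape is
$$
q^{-1}n^{1-m}\{\zeta+O(1/J+1/n)\},
$$
where $\zeta$ does not depend on $x\in\mathcal X$. Both $|\zeta|$ and the implied constant are bounded in terms of $k$. The same holds, with another $\zeta$, if the pair is also required to be linked.

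Average the rule's function $\phi$ over $x\in\mathcal X$ for this shape, and round the average to $j/J$. Put the cells with this shape, this bin and tags $1,\dots,j$ into $\mathcal S$. Each of the two expected counts changes by at most $C|\mathcal X|q^{-1}n^{1-m}(1/J+1/n)$. Summing over bins and shapes gives $C(k)(n/q)(1/J+1/n)$. Take $J_k=\lceil kC(k)\rceil$.

*Parts (i) and (ii).* The number of cells is now bounded in terms of $k$. Part (ii) follows from (B.2) and Lemma A.2. For (i), define $\widehat T_c$ by replacing each damped count in $\mathbb E(T_c\mid A)$ with its estimator from Proposition A.1, taking $\eta$ small in terms of $k$. A union bound and Chebyshev's inequality applied to (B.2) give the claim. ∎

### B.2 Proof of Theorem 2.1

**Validity.** Suppose that the algorithm passes its first step, which is a deterministic condition. It considers at most $k(1+\log_2n)$ values of $(q,r)$. By Proposition 2.1(i), with probability at least $1-\alpha/k$,
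$$
T_{\mathcal S}\ge\underline T_{\mathcal S}\qquad\text{for every triple }(q,r,\mathcal S)\text{ considered.} \tag{B.3}
$$
On this event $\mathrm{FDP}\le\alpha-\alpha/k$. Hence $\mathrm{FDR}\le\alpha$ and $\mathbb P(\mathrm{FDP}>\alpha)\le\alpha/k_n$. This proves (a).

**Choice of scale.** For (b), let $q$ be the smallest power of $1/2$ that is at least $\max\{q_n,\min(1,1/D_n)\}$. Then $q\in[1/n,1]$ and $qD_n\asymp1$, so $n/q\asymp nD_n$.

A $(q_n,r)$-view can be simulated from a $(q,r)$-view by thinning $B[X]$. If the smaller view is connected, so is the larger one. We may therefore assume that $\mathcal R_n$ is $(q,r)$-local.

Assumption 2.1 gives $\int d^{1+\epsilon}\le C$. As $d\le n$, it follows that $\int d^2\le Cn^{1-\epsilon}$. For large $n$ we have $r\le k$ and $C_k\le\log n$, and the mask is $k$-odd by Lemma A.6.

**Few links are lost by retention.** We claim that the expected number of linked test pairs whose view is connected but not retained is $o(n/q)$. The first part of the argument is the usual derivation of local tightness from uniformly integrable degrees (Benjamini et al., 2015).

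The expectation is unchanged if all pairs share one sample $B$. Put
$$
\delta_v=d(\xi_v)+q\deg_A(v)+\deg_B(v).
$$
Given $\xi_v$, both degrees are binomial, so $\mathbb E(\delta_v^2\mid\xi_v)\le C\{1+d(\xi_v)\}^2$. By Jensen's inequality, $\mathbb E\delta_v^{1+\epsilon}\le C$. This has two consequences. First, $\mathbb P(\mathcal E_q^c)\le Cn(\theta^3n)^{-1-\epsilon}\to0$. Second, by Hölder's inequality, every random node set $S$ satisfies
$$
\mathbb E\sum_{v\in S}\delta_v\le Cn\,(\mathbb E|S|/n)^{\epsilon/(1+\epsilon)}. \tag{B.4}
$$

Fix $\Delta\ge1$. Let $S_0=\{v:\delta_v>\Delta\}$, and let $S_l$ be the set of nodes within $B$-distance $l$ of $S_0$. Then $\mathbb E|S_0|\le Cn/\Delta$ and $|S_{l+1}|\le|S_l|+\sum_{v\in S_l}\delta_v$. The number of links meeting $S_r$ is at most $q^{-1}\sum_{v\in S_r}\delta_v$. By iterating (B.4), its expectation is at most $\eta(\Delta)n/q$, where $\eta(\Delta)\to0$ as $\Delta\to\infty$.

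For every other linked pair, all nodes of the view have $\delta_v\le\Delta$. So $|X|\le m_\Delta:=2(\Delta+1)^r$, which is eventually at most $k$. The coin (R3) fails with probability at most $qZ/k\le m_\Delta\Delta/k$, and there are $O(n/q)$ links in expectation.

If (R2) fails on such a connected view, some node has fewer than $n/k+m_\Delta$ partners, one of which is in $X$. For each $m\le m_\Delta$, at most $C_\Delta n^m/k$ tuples of length $m$ have this property. A connected view on a given tuple requires a spanning tree of links, at least $m-2$ of them sampled. With all $d(\xi_v)\le\Delta$, this has probability at most $C_\Delta q^{m-2}N^{1-m}$. These views therefore number at most $C_\Delta n/(qk)$ in expectation.

Letting $n\to\infty$ and then $\Delta\to\infty$ proves the claim.

**Power.** Put $t_n=\mathbb ET(\mathcal R_n)$, and take $\mathcal S$ from Proposition 2.1(iii). Since $C_kn^{-\epsilon/2}\to0$, the claim and the three parts of that proposition give
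$$
\underline T_{\mathcal S}\ge t_n-o_P(n/q),\qquad R_{\mathcal S}\le\frac{t_n}{1-\alpha'}+o_P(n/q).
$$
Fix $\eta>0$. Along those $n$ with $t_n\ge\eta n/q$, the triple $(q,r,\mathcal S)$ is feasible with probability tending to one, because $\alpha'<\alpha$. By (B.3) and the selection in step 4, we then have $T(\widehat{\mathcal R})\ge\underline T_{\mathcal S}$ with probability tending to one. For the other $n$, the bound $T(\widehat{\mathcal R})\ge t_n-\eta n/q$ is trivial. As $\eta$ is arbitrary, (2) follows. ∎

## C Proof of Theorem 2.2

We show that local rules can imitate any competitor, and then apply Theorem 2.1. Put $P_{ij}=f(\xi_i,\xi_j)$, and choose $C_0$ with $\sup_t\int f(t,s)\,ds\le C_0\rho$. Fix $\delta\in(0,1)$ and set $\eta=\delta^6$.

**A local estimate of $P_{ij}$.** Let $f^{(l)}$ be the kernel of the $l$th power of the operator of $f$ on $L^2[0,1]$. Write
$$
z\big[1-\{1-(z/C_0)^{2l_0}\}^\kappa\big]=\sum_lc_lz^l .
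$$
The eigenvalues satisfy $|\sigma_{n,l}|\le C_0\rho$ and $\sum_l\sigma_{n,l}^2\le\rho$. So by (3), for a large fixed $\kappa$ and all large $n$,
$$
\Big\|f-\sum_lc_l\rho^{1-l}f^{(l)}\Big\|_2^2\le\eta\rho .
$$

Take $q=\lambda/D_n$ for a constant $\lambda\ge1$, and let $r$ be the degree of the polynomial. For a test pair and an index $l$ with $c_l\ne0$, let $w_l$ be the number of paths of length $l$ from $i$ to $j$ in $O$. By (4), $w_l\ge cn^{l-1}$ for large $n$.

Let $Z_l$ count those paths whose first $l-1$ edges lie in $B$ and whose last edge lies in $G$. It is a function of the view, and it vanishes on disconnected views. Given $\xi_i$ and $\xi_j$, the variable $Y_l=Z_l/\{w_l(q\rho)^{l-1}\}$ has mean $\rho^{1-l}f^{(l)}(\xi_i,\xi_j)$.

Paths with disjoint interiors are conditionally independent. Two paths whose interiors meet have $s\le2l-3$ interior nodes in total. If both are present, there is a sampled tree spanning $i$ and these $s$ nodes, and a further link to $j$. This has probability at most $C(q\rho)^s\rho$. Since $nq\rho=\lambda$, the expected conditional variance of $Y_l$ is at most
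$$
C\rho\,\lambda^{2l-3}/\lambda^{2l-2}=C\rho/\lambda .
$$
Let $\widehat P_{ij}$ be $\sum_lc_lY_l$ clipped to $[0,1]$. For a large fixed $\lambda$, we obtain $\mathbb E(\widehat P_{ij}-P_{ij})^2\le2\eta\rho$.

**Imitating a competitor.** Let $\mathcal R^*$ have marginal level $\alpha'$. Missing entries are independent of $G$ given $\xi$, so $\mathbb ET(\mathcal R^*)=\mathbb E\sum_{\mathcal R^*}P_{ij}$. Also $\mathbb E|\mathcal R^*|\le nD_n/(1-\alpha')$.

For $u\in[\delta,2\delta]$, cut $[0,\infty)$ at $u,u+\delta,u+2\delta,\dots$. Define $\chi=0$ on $[0,u)$. On each other interval $I$, let $\chi$ equal
$$
\frac{\mathbb E\#\{(i,j)\in\mathcal R^*:P_{ij}\in I\}}{\mathbb E\#\{(i,j)\in\mathcal D:P_{ij}\in I\}},\qquad 0/0=0 .
$$
Rejecting with probability $\chi(P_{ij})$ makes at most $\mathbb E|\mathcal R^*|$ rejections in expectation. At least $\mathbb ET(\mathcal R^*)-2\delta\,\mathbb E|\mathcal R^*|$ of them are true, again in expectation.

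For uniformly distributed $u$, the probability that $P_{ij}$ and $\widehat P_{ij}$ fall in different intervals is at most
$$
\delta^{-1}\mathbb E\big[|\widehat P_{ij}-P_{ij}|\,\mathbb 1\{P_{ij}\vee\widehat P_{ij}\ge\delta\}\big]\le\delta^{-2}\|\widehat P_{ij}-P_{ij}\|_2\,\|P_{ij}\vee\widehat P_{ij}\|_2\le4\delta\rho .
$$
So for some fixed $u$, the local rule $\mathcal R'$ with $\phi=\chi(\widehat P_{ij})$ satisfies
$$
\mathbb ET(\mathcal R')\ge\mathbb ET(\mathcal R^*)-C\delta nD_n,\qquad \mathbb E|\mathcal R'|\le\mathbb E|\mathcal R^*|+C\delta nD_n,
$$
where $C$ depends only on $\alpha'$.

Fix $\varepsilon>0$. Along those $n$ with $\mathbb ET(\mathcal R^*)\ge\varepsilon nD_n$, a small enough $\delta$ ensures that $C\delta\le\varepsilon$ and that $\mathcal R'$ has marginal level $(\alpha+\alpha')/2$. Theorem 2.1(b) then gives $T(\widehat{\mathcal R})\ge\mathbb ET(\mathcal R^*)-2\varepsilon nD_n$ with probability tending to one. For the other $n$ this bound is trivial. ∎

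## D Proofs of Theorem 2.3 and Corollary 2.1

Since $O$ is triangle-free, all pairs in $\mathcal D$ are missing. Match the $L$ groups into $L/2$ *couples*.

**Proof of (5).** Take $q=\min(1,1/D)$ and $r=1$, and reject every connected view. Connected nodes share a group, so no discovery is false. A linked pair is found whenever some common partner lies in its group and has a sampled link to $i$. As $q(O^2)_{ij}/L\le1$,
$$
\mathbb ET\ge\frac1L\sum_{\mathcal D}\big\{1-(1-q/L)^{(O^2)_{ij}}\big\}\ge\frac q{2L^2}\sum_y\binom{\deg_O(y)}2\ge\frac{qp^2n^3}{2L^2}.
$$
The last step uses convexity. The right side equals the bound in (5).

**Proof of (a).** Let $f'$ equal one between the two groups of a couple and zero elsewhere. Move the latent variable of every node on one side of the bipartition to the corresponding point in the other group of its couple. Generate $A'$ from $f'$ with these variables, which are still i.i.d. uniform.

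Then $A'=A$ across the bipartition, so the observed data coincide. Every test pair lies within one side, where $A_{ij}A'_{ij}=0$. Run the procedure with the same randomization on both networks. Its two false discovery proportions sum to at least $\mathbb 1\{\mathcal R\ne\emptyset\}$. Taking expectations gives (a).

**Proof of (b).** Obtain $A'$ from $A$ by complementing the graph inside every couple that contains exactly three nodes. The law of $A'$ is exchangeable.

Given the couple memberships, different couples are independent. In a couple with three nodes, the three entries of $A$ are uniform over the patterns with an odd sum. Those of $A'$ are uniform over the patterns with an even sum. In both cases any two entries are independent fair bits, and at most two are observed. The observed data therefore have the same law under $A$ and $A'$.

Let $W$ count the pairs that lie in a couple with at least four nodes. Then $\mathbb EW\le\binom n2^2(2/L)^3\le2D^3n$. Split $R=|\mathcal R|$ as $R_0+R_1+R_2$, according to whether the rejected pair joins two components of the observed link graph, lies in a component of three nodes, or lies in a larger component. Put $w=nD^{5/2}$.

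- Under $A$, given the data, the group labels of the components are uniform among the assignments in which components joined by an observed pair have different labels. Given the other labels, each component has at least $L-n\ge n$ choices. A pair joining two components is thus linked with conditional probability at most $1/n$. Hence $\mathbb E\{R_0/(R\vee1)\}\le\alpha+1/n$.
- Under $A'$, a rejection counted by $R_1$ is false unless its couple has at least four nodes. Hence $\mathbb E[R_1/R;\,R\ge w]\le\alpha+\mathbb EW/w$. This expectation is the same under $A$.
- Under $A$, we have $R_2\le W$.

Adding the three bounds gives
$$
\mathbb P(R\ge w)\le2\alpha+1/n+2\,\mathbb EW/w\le2\alpha+1/n+4\sqrt D .\qquad∎
$$

**Proof of Corollary 2.1.** Changing $o(n^2)$ entries changes $\beta$ by $o(1)$. So the first statement implies the second, by Theorem 2.1.

If the first statement fails, then along a subsequence we can hide $o(n^2)$ further pairs and make $O$ bipartite. It still has at least $pn^2$ edges for some $p>0$. Take $\mathcal D$ as in Theorem 2.3, and take $f^{[L]}$ with any even $L\le n$. This sequence satisfies Assumption 2.1. By (5), property (2) would force $\mathbb P(\mathcal R\ne\emptyset)\to1$ along the subsequence. Since $2\alpha<1$, this contradicts Theorem 2.3(a). ∎
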